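# SMOOTHING SPLINE CONDITIONAL DENSITY ESTIMATION: A DISTRIBUTION-FREE RISK FORMULA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the risk of the penalized likelihood estimate of a conditional density on a generic domain, uniformly over the distribution of the data. The penalty is a square norm with a bounded reproducing kernel, so no term is left unpenalized. The smoothing parameter $\lambda$ is nonrandom and the estimate is the exact minimizer. Let $\kappa^2\ge\lambda$ bound the kernel, and let $n\lambda/\kappa^2$ exceed an absolute constant. Then the expected penalized Kullback-Leibler loss equals its population minimum plus $D/(2n)$, where $D$ is the effective dimension of the Fisher information, up to a relative error $C\kappa/\sqrt{n\lambda}$. The constant $C$ is absolute. The true density may vanish or lie outside the model, and nothing is assumed about eigenvalues or eigenfunctions. The relative error tends to zero uniformly only if $n\lambda/\kappa^2\to\infty$. Under the same conditions we linearize the estimate, split its risk into bias and variance, and bound the symmetrized loss when the model is correct. A minimax lower bound is given in the appendix.

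*Key words and phrases:* Conditional distribution, degrees of freedom, Hellinger distance, Kullback-Leibler risk, leave-one-out, multinomial regression, penalized likelihood.

## 1. Introduction

Suppose that $T_i=(X_i,Y_i)$, $i=1,\dots,n$, are independent draws from a distribution on $\mathcal X\times\mathcal Y$, and that the conditional distribution $f_0(\cdot|x)$ of $Y$ given $X=x$ is wanted. Gu (1995) writes a candidate as $f_g(y|x)=e^{g(x,y)}/\int_{\mathcal Y}e^{g(x,y)}$ and takes the minimizer $\hat g$ of

$$\hat L_\lambda(g)=-\frac1n\sum_{i=1}^n\Big\{g(X_i,Y_i)-\log\int_{\mathcal Y}e^{g(X_i,y)}\Big\}+\frac\lambda2J(g)\tag{1.1}$$

in a reproducing kernel Hilbert space $\mathcal H$. Since the domains are arbitrary, the method includes density estimation, kernel logistic and multinomial regression, and each link of a graphical chain model.

Its theory, like that of Silverman (1982), Cox and O'Sullivan (1990) and Gu and Qiu (1993), replaces the log likelihood by a quadratic. The quadratic problem is a ridge regression. It is governed by the eigenvalues $\mu_j$ of $V(g)=E\,\mathrm{var}\{g(X,Y)|X\}$ with respect to $J$, through

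$$D_1=\sum_j\frac{\mu_j}{\mu_j+\lambda},\qquad D_2=\sum_j\Big(\frac{\mu_j}{\mu_j+\lambda}\Big)^2 .$$

The return from the quadratic to $\hat g$ has required assumptions. Gu's Assumption A.3 makes conditional variances under the estimate comparable to those under the truth, and his A.4 and A.5 bound moments of eigenfunctions. He notes that these are hard to check. Moreover, when $X$ predicts $Y$ well or some categories are rare, $f_0$ is nearly zero on much of the domain. The usual constants of comparison are then exponential in the size of $\log f_0$.

We show that the quadratic calculation gives the right answer without such assumptions. Let $J$ be a square norm with $|g(x,y)-g(x,y')|^2\le\kappa^2J(g)$, and put $\epsilon=\kappa^2/(n\lambda)$. If $1/n\le\epsilon\le\epsilon_0$ and the loss is finite, then

$$E\Big\{\mathrm{KL}(f_0,\hat g)+\frac\lambda2J(\hat g)\Big\}=\{1+O(\sqrt\epsilon)\}\Big[\min_{g\in\mathcal H}\Big\{\mathrm{KL}(f_0,g)+\frac\lambda2J(g)\Big\}+\frac{D_1}{2n}\Big].\tag{1.2}$$

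Both $\epsilon_0$ and the implied constant are absolute. They do not depend on the domains, the kernel, the design or $f_0$.

The closest earlier result is that of Marteau-Ferey, Ostrovskii, Bach and Rudi (2019), who build on Bach (2010). They give high probability upper bounds for a class of losses containing (1.1). They assume that the unpenalized risk has a minimizer $g_0\in\mathcal H$, and their general bound requires $n\lambda\gtrsim\kappa^2D_1$ when the model is correct. Their constants are exponential in $\kappa J(g_0)^{1/2}$ unless the bias is small in a local sense. Formula (1.2) concerns expectations. It removes these three restrictions and is two-sided, with the exact leading constant.

For least squares, Mourtada and Rosasco (2022) obtain upper bounds when $n\lambda\gtrsim\kappa^2$. In the same range, Mourtada and Gaïffas (2022) avoid exponential constants for binary responses. They use a different estimate, and the design covariance in place of $V$. Efromovich (2007) and Bilodeau, Foster and Roy (2023) study minimax conditional density estimation by other estimates.

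Our proof uses leave-one-out stability (Bousquet and Elisseeff (2002)), in the spirit of Stone's (1977) link between cross-validation and Akaike's criterion. As in Mourtada and Gaïffas (2022), a single observation changes the Hessian little. The new step is to avoid comparing the Hessian at $\hat g$ with $V$ as operators. Only a trace is needed, and the square root of that trace is Lipschitz in Hellinger distance. The resulting error is a small multiple of the risk itself, and can be absorbed.

Section 2 states the results and shows by example that the condition on $n\lambda$ is needed. Section 3 contains the proofs, Section 4 gives two applications, and Section 5 discusses limitations. The Appendix proves a lower bound valid for all estimates.

## 2. Penalized Likelihood Estimation

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces. Integrals over $\mathcal Y$ in (1.1) are taken with respect to a probability kernel $\nu_x$. Normalized Lebesgue or counting measure is the usual choice, and dependence on $x$ allows an offset. Let $\mathcal H$ be a separable reproducing kernel Hilbert space of measurable functions on $\mathcal X\times\mathcal Y$, with $\|g\|^2=J(g)$ and $g(t)=\langle g,R_t\rangle$. Multiple smoothing parameters are absorbed in $J$. Our only structural assumption is

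$$\|R_{(x,y)}-R_{(x,y')}\|\le\kappa\quad\text{for all }x,y,y',\tag{2.1}$$

which holds for a bounded kernel with $\kappa^2=4\sup_tR(t,t)$.

For probabilities $p,q$ on $\mathcal Y$, write $\mathrm{KL}(p,q)=\int\log(dp/dq)\,dp$ and $h^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$. Recall that $h^2\le\mathrm{KL}$. Put

$$\mathrm{KL}(f_0,g)=E\,\mathrm{KL}\{f_0(\cdot|X),f_g(\cdot|X)\},\qquad \mathrm{KL}(g,g')=\mathrm{KL}(f_g,g'),$$

and $\mathrm{SKL}(g,g')=\mathrm{KL}(g,g')+\mathrm{KL}(g',g)$. We write $\mathrm{KL}_n$ when the average is over $X_1,\dots,X_n$.

For a probability $q$ on $\mathcal Y$ and a given $x$, suppressed in the notation, let

$$\bar R_q=\int R_{(x,y)}\,q(dy),\qquad V_q=\int(R_{(x,y)}-\bar R_q)^{\otimes2}\,q(dy).$$

Then $\|R_{(x,y)}-\bar R_q\|\le\kappa$ and $\operatorname{tr}V_q\le\kappa^2$. The $\mu_j$ are the eigenvalues of the operator $V=EV_{f_0(\cdot|X)}$.

The loss $\ell(g;t)=-g(t)+\log\int e^{g(x,y)}\nu_x(dy)$ is bounded by $\kappa\|g\|$. It has gradient $\bar R_q-R_t$ and Hessian $V_q$, where $q=f_g(\cdot|x)$. Hence $\hat L_\lambda$ and $L_\lambda=E\hat L_\lambda$ are strongly convex, with unique minimizers $\hat g$ and $g_\lambda$. The first order Taylor remainder of $\ell$ is a Kullback-Leibler divergence, so

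$$\begin{aligned}L_\lambda(g)-L_\lambda(g_\lambda)&=\mathrm{KL}(g_\lambda,g)+\tfrac\lambda2J(g-g_\lambda),\\ \hat L_\lambda(g)-\hat L_\lambda(\hat g)&=\mathrm{KL}_n(\hat g,g)+\tfrac\lambda2J(g-\hat g).\end{aligned}\tag{2.2}$$

Define the nonnegative numbers

$$e_n=EL_\lambda(\hat g)-L_\lambda(g_\lambda),\qquad u_n=L_\lambda(g_\lambda)-E\hat L_\lambda(\hat g).$$

Let $\hat D$ be the analogue of $D_1$ for the operator $n^{-1}\sum_iV_{f_{\hat g}(\cdot|X_i)}$. Errors will be expressed through

$$b=Eh^2\{f_0(\cdot|X),f_{g_\lambda}(\cdot|X)\},\qquad \Delta=\sqrt\epsilon\,D_1+\sqrt{\epsilon nbD_1}+\epsilon nb .$$

For $\epsilon\le1$,

$$b\le\mathrm{KL}(f_0,g_\lambda),\qquad\Delta\le2\sqrt\epsilon\,(D_1+nb),\qquad\Delta\le2(D_1+\epsilon nb).\tag{2.3}$$

Except in Section 4.1, $C$, $c$ and the constants in $O(\cdot)$ are absolute. The theorems hold for a sufficiently small absolute $\epsilon_0>0$, under the condition

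$$1/n\le\epsilon=\kappa^2/(n\lambda)\le\epsilon_0.\tag{2.4}$$

The first inequality says that $\lambda\le\kappa^2$.

**Theorem 2.1.** *Under (2.1) and (2.4), for every distribution of $(X,Y)$,*

$$|2ne_n-D_1|+|2nu_n-D_1|+|E\hat D-D_1|\le C\Delta .$$

**Corollary 2.1.** *Assume also that $\mathrm{KL}(f_0,0)<\infty$. Then (1.2) holds, and*

$$E\,\mathrm{KL}(f_0,\hat g)\le(1+C\epsilon)\min_{g\in\mathcal H}\Big\{\mathrm{KL}(f_0,g)+\frac\lambda2J(g)\Big\}+\frac{CD_1}n .$$

**Proof.** We have $\mathrm{KL}(f_0,g)+\lambda J(g)/2=\mathrm{KL}(f_0,0)+L_\lambda(g)$. So the left side of (1.2) is the displayed minimum plus $e_n$, and both claims follow from (2.3). ∎

The expected optimism of the fitted log likelihood is $e_n+u_n$. Theorem 2.1 therefore also shows that Akaike's correction $\hat D/n$ has bias $O(\Delta/n)$, whether or not the model is correct.

Next let

$$s_i=R_{T_i}-\bar R_{f_0(\cdot|X_i)},\qquad\delta=(V+\lambda)^{-1}\frac1n\sum_is_i .$$

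This $\delta$ is the random part of the minimizer of Gu's quadratic approximation.

**Theorem 2.2.** *Under (2.1) and (2.4), for every distribution of $(X,Y)$,*

$$E\Big\{\mathrm{KL}_n(\hat g,g_\lambda+\delta)+\frac\lambda2J(\hat g-g_\lambda-\delta)\Big\}\le C\Delta/n .$$

The next result removes the penalty from the left side of (1.2).

**Theorem 2.3.** *Assume (2.1), (2.4) and $\mathrm{KL}(f_0,0)<\infty$. Put $\beta=\min\{\lambda J(g_\lambda),\kappa^2b^2/\lambda\}$. Then*

$$\Big|E\,\mathrm{KL}(f_0,\hat g)-\mathrm{KL}(f_0,g_\lambda)-\frac{D_2}{2n}\Big|\le C\epsilon^{1/4}\Big(\frac{D_1}n+b+\beta\Big).$$

Gu (1995) measures error by the symmetrized divergence, which also charges for mass placed where $f_0$ is tiny. It too admits an absolute constant.

**Theorem 2.4.** *Assume (2.1), (2.4) and $f_0=f_{g_0}$ with $g_0\in\mathcal H$. Then*

$$E\{\mathrm{SKL}(\hat g,g_0)+\lambda J(\hat g-g_0)\}\le C\{\lambda J(g_0)+D_1/n\}.$$

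Two examples show that the relative error in (1.2) cannot vanish uniformly unless $\epsilon\to0$. In both, $\mathcal Y=\{-1,1\}$, $\nu_x$ is uniform and $\kappa=1$. Let $t>0$ solve $t(1+e^t)=\epsilon$.

**Example 2.1.** *Large $\epsilon$.* Take $\mathcal X=\{0,1\}$, $g=\theta xy/2$ and $J(g)=\theta^2$. Let $P(X=1)=1/n$, with $Y$ uniform and independent of $X$. The bracket in (1.2) is at most $1/(2n)$. With probability at least $1/e$ exactly one $X_i$ equals 1, and then $|\hat\theta|=t$. Hence $nE\,\mathrm{KL}(f_0,\hat g)\ge e^{-1}\log\cosh(t/2)$, which tends to infinity with $\epsilon$.

**Example 2.2.** *Fixed $\epsilon$.* Take $X$ uniform on $\{1,\dots,k\}$, $Y\equiv1$, $g=\theta_xy/2$ and $J(g)=\sum\theta_x^2$. Then $D_1=0$. Let $k\to\infty$ with $n$ and $\lambda$ fixed. With probability tending to one, $n$ of the $\hat\theta_x$ equal $t$ and the rest vanish. The bracket in (1.2) tends to $\log2$, while the left side tends to $\log2+t^2/(2\epsilon)$. Since $t^2/(2\epsilon)\sim\epsilon/8$ for small $\epsilon$, the term $\epsilon nb$ in $\Delta$ is also of the right order.

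## 3. Computation of the Risk

For a nonnegative operator $B$, write $\|v\|_B^2=\langle v,Bv\rangle$. For a nonnegative trace class operator $W$, write $d_\Lambda(W)=\operatorname{tr}W(W+\Lambda)^{-1}$.

### 3.1. Changes of measure

The first lemma is the self-concordance property used by Bach (2010).

**Lemma 3.1.** *If $dq'\propto e^w\,dq$ and $\sup w-\inf w\le a$, then*

$$e^{-a}V_q\preceq V_{q'}\preceq e^aV_q,\qquad\|\bar R_{q'}-\bar R_q\|_B\le(e^a-1)(\operatorname{tr}BV_q)^{1/2}.$$

**Proof.** We have $e^{-a}\le dq'/dq\le e^a$. The first claim follows from $\langle g,V_qg\rangle=\min_z\int(g-z)^2dq$. The second follows from $\bar R_{q'}-\bar R_q=\int(R-\bar R_q)(dq'/dq-1)\,dq$ and the Cauchy-Schwarz inequality. ∎

The second lemma needs no bound on a density ratio. Part (i) is a familiar comparison of second moments. Part (ii) is what replaces Assumption A.3.

**Lemma 3.2.** (i) *If $0\preceq B\preceq\Lambda^{-1}I$, then*

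$$\Big|\Big(\int\|R-\bar R_q\|_B^2\,dp\Big)^{1/2}-(\operatorname{tr}BV_q)^{1/2}\Big|\le\kappa\Lambda^{-1/2}h(p,q).$$

*In particular, $(\operatorname{tr}BV_p)^{1/2}\le(\operatorname{tr}BV_q)^{1/2}+\kappa\Lambda^{-1/2}h(p,q)$.*

(ii) *For any triples $(x_i,p_i,q_i)$, $i\le N$,*

$$\Big|d_\Lambda\Big(\sum_iV_{p_i}\Big)^{1/2}-d_\Lambda\Big(\sum_iV_{q_i}\Big)^{1/2}\Big|\le\Big\{\frac{\kappa^2}\Lambda\sum_ih^2(p_i,q_i)\Big\}^{1/2}.$$

**Proof.** (i) The function $F=\|R-\bar R_q\|_B$ is at most $\kappa\Lambda^{-1/2}$. Apply the triangle inequality in $L^2$ to $F\sqrt{dp}$ and $F\sqrt{dq}$. For the last claim, note that $\operatorname{tr}BV_p\le\int F^2dp$.

(ii) We use the representation

$$d_\Lambda(W)=\min_{0\preceq S\preceq I}\big\{\Lambda^{-1}\operatorname{tr}[(I-S)^2W]+\operatorname{tr}S^2\big\}.\tag{3.1}$$

In an eigenbasis of $W$, with eigenvalues $w_j$, the braces are at least $\sum_j\{(w_j/\Lambda)(1-S_{jj})^2+S_{jj}^2\}\ge\sum_jw_j/(w_j+\Lambda)$. Equality holds at $S=W(W+\Lambda)^{-1}$, which proves (3.1).

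Take the optimal $S$ for $\sum V_{q_i}$ and put $B=(I-S)^2/\Lambda$. By (3.1) and (i),

$$d_\Lambda\Big(\sum_iV_{p_i}\Big)\le\sum_i\big\{(\operatorname{tr}BV_{q_i})^{1/2}+\kappa\Lambda^{-1/2}h(p_i,q_i)\big\}^2+\operatorname{tr}S^2 .$$

The triangle inequality in $\mathbb R^{N+1}$ gives one half of (ii), and symmetry gives the other. ∎

From now on $p_i=f_0(\cdot|X_i)$.

**Lemma 3.3.** *For $N\ge n$, $\;D_1/(1+\epsilon)\le E\,d_{N\lambda}(\sum_{i\le N}V_{p_i})\le D_1$.*

**Proof.** By (3.1), $d_\Lambda$ is concave, which gives the upper bound. Let $W=N\lambda I+\sum_{i\ge2}V_{p_i}$. It is independent of $X_1$, and $V_{p_1}\preceq\kappa^2I\preceq\epsilon W$. By exchangeability and the operator convexity of the inverse,

$$E\,d_{N\lambda}\Big(\sum_iV_{p_i}\Big)=NE\operatorname{tr}V_{p_1}(W+V_{p_1})^{-1}\ge\frac{N\operatorname{tr}V(EW)^{-1}}{1+\epsilon}\ge\frac{D_1}{1+\epsilon}.\qquad∎$$

### 3.2. Deletion of one observation

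Keep $\lambda$ fixed, let $m\ge n-1$, and take a sample of size $N=m+1$. Condition (2.4) implies $n\ge2$, so $\kappa^2/(m\lambda)\le2\epsilon$.

Put $\ell_i(g)=\ell(g;T_i)+\lambda J(g)/2$. Let $g^+$ minimize $\sum_{j\le N}\ell_j$, and let $g_i^-$ minimize $\Phi_i=\sum_{j\ne i}\ell_j$. Thus $g_i^-$ is the estimate from $m$ observations, and is independent of $T_i$. Write

$$q_i=f_{g^+}(\cdot|X_i),\qquad q_i^-=f_{g_i^-}(\cdot|X_i),\qquad w_i=g^+-g_i^-,\qquad z_i=R_{T_i}-\bar R_{q_i}.$$

Stationarity gives $\lambda g^+=\bar z=N^{-1}\sum z_j$. Hence

$$\gamma_i=z_i-\bar z=-\nabla\ell_i(g^+)=\nabla\Phi_i(g^+).$$

Finally, put

$$A=N\lambda I+\sum_jV_{q_j},\qquad A_i=\nabla^2\Phi_i(g_i^-),\qquad a_i=\|\gamma_i\|_{A^{-1}}^2,\qquad\alpha_m=Ea_i .$$

**Lemma 3.4.** *Each function $w_i(x,\cdot)$ has oscillation at most $4\epsilon$, and $(1-C\epsilon)A\preceq A_i\preceq(1+C\epsilon)A$. Both $\langle\gamma_i,w_i\rangle$ and $\|w_i\|_A^2$ equal $\{1+O(\epsilon)\}a_i$, and $h^2(q_i,q_i^-)\le\epsilon a_i$. Moreover,*

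$$u_m-u_{m+1}=\{1+O(\epsilon)\}\frac{\alpha_m}{2m},\qquad e_m+u_{m+1}=\{1+O(\epsilon)\}\alpha_m.\tag{3.2}$$

**Proof.** Since $\|\gamma_i\|\le2\kappa$ and $\Phi_i$ is $m\lambda$-strongly convex, $\|w_i\|\le2\kappa/(m\lambda)$. With (2.1), this bounds the oscillation.

Everywhere, $0\preceq\nabla^2\ell_i\preceq2\kappa^2I\preceq2\epsilon A$. By Lemma 3.1, the Hessian of $\Phi_i$ therefore lies between $(1-C\epsilon)A$ and $(1+C\epsilon)A$ on the whole segment from $g_i^-$ to $g^+$. Its average $\bar A$ over the segment satisfies $\gamma_i=\bar Aw_i$. So $\langle\gamma_i,w_i\rangle=\|\gamma_i\|^2_{\bar A^{-1}}=\|w_i\|^2_{\bar A}$, and the two comparisons with $a_i$ follow. Also

$$h^2(q_i,q_i^-)\le\mathrm{KL}(q_i,q_i^-)\le\kappa^2\|w_i\|^2/2\le\epsilon\|w_i\|_A^2/2\le\epsilon a_i .$$

Taylor's formula now gives

$$\Phi_i(g^+)-\Phi_i(g_i^-)=\{1+O(\epsilon)\}a_i/2,$$

$$\ell_i(g_i^-)-\ell_i(g^+)=\langle\gamma_i,w_i\rangle+O(\epsilon)\|w_i\|_A^2=\{1+O(\epsilon)\}a_i .$$

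Let $L^*=L_\lambda(g_\lambda)$. By exchangeability, $E\ell_j(g^+)=L^*-u_{m+1}$ for every $j$. Also $E\Phi_i(g_i^-)=m(L^*-u_m)$ and $E\ell_i(g_i^-)=L^*+e_m$. Taking expectations proves (3.2). ∎

**Lemma 3.5.** *Uniformly in $m\ge n-1$, both $N\alpha_m$ and $E\,d_{N\lambda}(\sum_jV_{q_j})$ equal $D_1+O(\Delta)$.*

**Proof.** Since $g_i^-$ is independent of $X_i$, (2.2) gives $Eh^2(p_i,q_i^-)\le2b+2e_m$. By Lemma 3.4, $e_m\le2\alpha_m$ and

$$Eh^2(p_i,q_i^-)+Eh^2(p_i,q_i)\le C(b+\alpha_m).\tag{3.3}$$

Put $\tau^2=\epsilon D_1+(\kappa^2/\lambda)(b+\alpha_m)$, which is finite. We show in turn that each of six numbers $S_k$ satisfies

$$\sqrt{S_k}=\sqrt{D_1}+O(\tau).\tag{3.4}$$

Multiplication of $S_k$ by $1+O(\epsilon)$ preserves (3.4), because $\epsilon\sqrt{D_1}\le\tau$.

1. For $S_1=E\,d_{N\lambda}(\sum V_{p_j})$, use Lemma 3.3.

2. Let $S_2=E\,d_{N\lambda}(\sum V_{q_j})=NE\operatorname{tr}A^{-1}V_{q_i}$. Lemma 3.2(ii), Minkowski's inequality and (3.3) give $|\sqrt{S_2}-\sqrt{S_1}|\le C\tau$.

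3. Let $S_3=NE\operatorname{tr}A_i^{-1}V_{q_i^-}$. Lemmas 3.1 and 3.4 give $S_3=\{1+O(\epsilon)\}S_2$.

4. Let $S_4=NE\|R_{T_i}-\bar R_{q_i^-}\|^2_{A_i^{-1}}$. Given all the data except $Y_i$, both $A_i$ and $q_i^-$ are fixed and $Y_i$ has law $p_i$. Lemma 3.2(i) with $\Lambda=m\lambda$, Minkowski's inequality and (3.3) give $|\sqrt{S_4}-\sqrt{S_3}|\le C\tau$.

5. Let $S_5=NE\|z_i\|^2_{A^{-1}}$. Lemmas 3.1 and 3.4 give $\sqrt{S_5}=\{1+O(\epsilon)\}\{\sqrt{S_4}+O(\epsilon)\sqrt{S_3}\}$.

6. Let $S_6=N\alpha_m$. Since $A\succeq N\lambda I$, we have $|\sqrt{S_6}-\sqrt{S_5}|\le(E\|\bar z\|^2/\lambda)^{1/2}$. Now $z_j=s_j+\bar R_{p_j}-\bar R_{q_j}$, and $\|\bar R_p-\bar R_q\|\le\kappa h(p,q)$ because $h$ dominates total variation. Also $\operatorname{tr}V\le(\kappa^2+\lambda)D_1\le2\kappa^2D_1$. Therefore

$$\frac{E\|\bar z\|^2}\lambda\le\frac{2\operatorname{tr}V}{N\lambda}+\frac{2\kappa^2}\lambda Eh^2(p_i,q_i)\le C\tau^2 .$$

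This proves (3.4). It remains to eliminate $\alpha_m$ from $\tau$. As $\kappa^2/\lambda=\epsilon n\le\epsilon N$,

$$\tau\le\sqrt{\epsilon(D_1+nb)}+\sqrt{\epsilon S_6}\le2\sqrt{\epsilon(D_1+nb)}+C\sqrt\epsilon\,\tau .$$

For small $\epsilon_0$ this gives $\tau\le4\sqrt{\epsilon(D_1+nb)}$. Squaring (3.4) for $k=2$ and $k=6$ completes the proof. ∎

### 3.3. Proofs of the theorems

**Proof of Theorem 2.1.** By (3.2), $u_{m+1}\le2\alpha_m\le8\kappa^2/(N\lambda)\to0$ as $m\to\infty$. Summing the first relation in (3.2) and using Lemma 3.5,

$$u_k=\sum_{m\ge k}\frac{D_1+O(\Delta)}{2m(m+1)}=\frac{D_1+O(\Delta)}{2k},\qquad k\ge n.$$

The second relation then gives $e_n=\{D_1+O(\Delta)\}/\{2(n+1)\}$. Since $1/n\le\epsilon$, we may replace $n+1$ by $n$. The claim about $\hat D$ is Lemma 3.5 with $m=n-1$. ∎

**Proof of Theorem 2.2.** Let $M=(V+\lambda)^{-1}$ and expand

$$\hat L_\lambda(g_\lambda+\delta)-\hat L_\lambda(g_\lambda)=\langle\nabla\hat L_\lambda(g_\lambda),\delta\rangle+\tfrac\lambda2J(\delta)+\mathrm{KL}_n(g_\lambda,g_\lambda+\delta).\tag{3.5}$$

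The gradient is $-n^{-1}\sum s_i$ plus a function of the $X_i$, and $\delta$ is centered given the $X_i$. So the first term has mean $-D_1/n$. The second has mean $(D_1-D_2)/(2n)$.

For the third, put $q=f_{g_\lambda}(\cdot|X_1)$ and $\psi_y=R_{(X_1,y)}-\bar R_q$. Its mean is $E\log\int e^{\langle\delta,\psi_y\rangle}q(dy)$. Given $X_1$, the variable $\langle\delta,\psi_y\rangle=n^{-1}\sum_j\langle s_j,M\psi_y\rangle$ is a sum of independent centered terms, each bounded by $\epsilon$. Its variance is

$$n^{-2}\big\langle M\psi_y,\{(n-1)V+V_{p_1}\}M\psi_y\big\rangle\le\|\psi_y\|_B^2,\qquad B=\frac{MVM+\epsilon M}n\preceq\frac I{n\lambda}.$$

In particular, the variance is at most $\epsilon$. Using $e^z\le1+z+(1+\epsilon)z^2/2$ for $|z|\le\epsilon$ in each term,

$$E\{e^{\langle\delta,\psi_y\rangle}|X_1\}\le1+(1+C\epsilon)\|\psi_y\|_B^2/2 .$$

As $\log z\le z-1$, the third term has mean at most $(1+C\epsilon)E\operatorname{tr}(BV_q)/2$. By Lemma 3.2(i),

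$$(E\operatorname{tr}BV_q)^{1/2}\le(\operatorname{tr}BV)^{1/2}+\sqrt{\epsilon b},\qquad\operatorname{tr}BV=(D_2+\epsilon D_1)/n .$$

That mean is therefore at most $(D_2+C\Delta)/(2n)$.

Adding the three terms gives $E\hat L_\lambda(g_\lambda+\delta)\le L^*-(D_1-C\Delta)/(2n)$. Theorem 2.1 gives $E\hat L_\lambda(\hat g)\ge L^*-(D_1+C\Delta)/(2n)$. Subtract, and use (2.2). ∎

**Proof of Theorem 2.3.** Put $v=\lambda g_\lambda$ and $\eta=D_1/n+b+\beta$. Then

$$E\,\mathrm{KL}(f_0,\hat g)-\mathrm{KL}(f_0,g_\lambda)=e_n-\tfrac\lambda2EJ(\hat g-g_\lambda)-E\langle v,\hat g-g_\lambda\rangle .$$

By Theorem 2.2, Minkowski's inequality and (2.3), $\lambda EJ(\hat g-g_\lambda)=(D_1-D_2)/n+O(\epsilon^{1/4}\eta)$. So the first two terms on the right total $D_2/(2n)+O(\epsilon^{1/4}\eta)$. We bound the last term by perturbing the problem.

Let $G(w)=L_\lambda(g_\lambda+w)-L^*$ and $\omega(s)=\max_w\{s\langle v,w\rangle-G(w)\}$. We claim that

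$$0\le\omega(s)\le2s^2(b+\beta),\qquad|s|\le1.\tag{3.6}$$

First, $G(w)\ge\lambda\|w\|^2/2$ gives $\omega(s)\le s^2\lambda J(g_\lambda)/2$.

Second, let $p=f_0(\cdot|X)$, $q=f_{g_\lambda}(\cdot|X)$ and $a=\kappa\|w\|$. Stationarity of $g_\lambda$ gives $v=E(\bar R_p-\bar R_q)$. Center $w$ under $q$, and write $dp-dq=(\sqrt{dp}-\sqrt{dq})^2+2\sqrt{dq}(\sqrt{dp}-\sqrt{dq})$. This yields

$$|\langle v,w\rangle|\le ab+2(b\,E\operatorname{var}_qw)^{1/2}.$$

By Taylor's formula and Lemma 3.1,

$$\mathrm{KL}(g_\lambda,g_\lambda+w)\ge E\operatorname{var}_qw\int_0^1(1-t)e^{-at}dt\ge\frac{E\operatorname{var}_qw}{2+a}.$$

Consequently,

$$s\langle v,w\rangle-G(w)\le|s|ab+s^2b(2+a)-\tfrac\lambda2\|w\|^2\le2s^2b+2s^2\kappa^2b^2/\lambda .$$

The two bounds together prove (3.6).

For $|s|\le1/2$, replace the penalty by $\lambda J(g-sg_\lambda)/2$. After a translation of $g$, this is problem (1.1) with $\nu_x$ replaced by $f_{sg_\lambda}(\cdot|x)$. It has the same $\kappa$, $V$ and $D_1$, and its value of $u_n$ is

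$$u(s)=\min_g\{L_\lambda(g)-s\langle v,g\rangle\}-E\min_g\{\hat L_\lambda(g)-s\langle v,g\rangle\}.$$

Its population minimizer is $g_\lambda+w_s$, where $w_s$ attains $\omega(s)$. From $2G(w_s)\le2s\langle v,w_s\rangle\le G(w_s)+\omega(2s)$ we get $G(w_s)\le\omega(2s)$. So its value of $b$ is at most $2b+2\omega(2s)\le C\eta$. Theorem 2.1, applied to both problems, gives $u(s)-u(0)=O(\sqrt\epsilon\,\eta)$.

On the other hand, inserting $\hat g$ in the second minimum shows that

$$u(s)\ge u(0)-\omega(s)+sE\langle v,\hat g-g_\lambda\rangle .$$

Taking $s=\pm\epsilon^{1/4}$ gives $|E\langle v,\hat g-g_\lambda\rangle|\le C\epsilon^{1/4}\eta$. ∎

**Proof of Theorem 2.4.** Use Section 3.2 with $m=n$. Put $d=g_i^--g_0$ and $Z=E\{\mathrm{SKL}(g_i^-,g_0)+\lambda J(d)/2\}$, which is finite because $\|g_i^-\|\le\kappa/\lambda$. For any $g$,

$$\langle\nabla L_\lambda(g),g-g_0\rangle=\mathrm{SKL}(g,g_0)+\tfrac\lambda2\{J(g-g_0)+J(g)-J(g_0)\}.$$

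Since $T_i$ is independent of $g_i^-$,

$$Z-\tfrac\lambda2J(g_0)\le E\langle\nabla\ell_i(g_i^-),d\rangle=-E\langle\gamma_i,d\rangle-\lambda E\langle w_i,d\rangle+E\langle\bar R_{q_i^-}-\bar R_{q_i},d\rangle .$$

As $\sum_j\gamma_j=0$, exchangeability gives $E\langle\gamma_i,g^+-g_0\rangle=0$. So the first term on the right equals $E\langle\gamma_i,w_i\rangle\le2\alpha_n$. The second is at most $\lambda EJ(d)/4+\lambda E\|w_i\|^2\le\lambda EJ(d)/4+2\alpha_n$.

The third equals $-E\int\rho\zeta\,dq_i^-$, where $\rho=\log(dq_i^-/dp_i)$ and $\zeta=dq_i/dq_i^--1$. By Lemma 3.4, $|\zeta|<1/2$. Young's inequality for the function $e^z-1-z$, whose conjugate at $t>-1$ is at most $t^2$, gives

$$-\rho\zeta\le\tfrac12(e^{-\rho}-1+\rho)+2\zeta^2 .$$

Here $\int(e^{-\rho}-1+\rho)\,dq_i^-=\mathrm{KL}(q_i^-,p_i)$, and $\int\zeta^2dq_i^-\le5h^2(q_i,q_i^-)\le5\epsilon a_i$.

Altogether, $Z\le\lambda J(g_0)/2+Z/2+C\alpha_n$. Lemma 3.5 and (2.3) give $\alpha_n\le C(D_1/n+\epsilon b)$. Finally, $b\le\mathrm{KL}(f_0,g_\lambda)\le\lambda J(g_0)/2$, because $L_\lambda(g_\lambda)\le L_\lambda(g_0)$. ∎

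## 4. Applications

### 4.1. Tensor product splines: Rates and exact risk

The spline kernels of Gu (1995) are bounded, and his Example 2.1 is covered as it stands. Where his penalty has a finite dimensional null space, add to it a square norm on that space. This can only decrease the $\mu_j$. His Assumption A.2 then gives $\mu_j=O(j^{-r})$.

**Corollary 4.1.** *Fix a kernel satisfying (2.1), a design, and $f_0=f_{g_0}$ with $g_0\in\mathcal H$ and $V\ne0$. Let $\lambda\to0$ and $n\lambda\to\infty$.*

(i) *If $\mu_j=O(j^{-r})$ with $r>1$, then $E\,\mathrm{SKL}(\hat g,g_0)=O(\lambda+n^{-1}\lambda^{-1/r})$.*

(ii) *If $D_1=O(D_2)$, then*

$$E\,\mathrm{KL}(f_0,\hat g)=\{1+o(1)\}\{\mathrm{KL}(f_0,g_\lambda)+D_2/(2n)\}.$$

**Proof.** Part (i) follows from Theorem 2.4 and $D_1=O(\lambda^{-1/r})$. For (ii), the inequalities $b\le\mathrm{KL}(f_0,g_\lambda)\le\lambda J(g_0)/2$ give $b+\beta=O\{\mathrm{KL}(f_0,g_\lambda)\}$. Apply Theorem 2.3. ∎

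Part (i) is the rate in Gu's Theorem A.2, without his Assumptions A.3 and A.4. For $r>2$ his range $n\lambda^{2/r}\to\infty$ admits smaller $\lambda$ than ours, but both ranges contain the optimal order $n^{-r/(r+1)}$. The condition in (ii) holds whenever $\mu_j\asymp j^{-r}(\log j)^a$ with $r>1$.

### 4.2. Multinomial regression: Many categories and strong signals

Because the constants are absolute, the problem may change with $n$. Take $\mathcal X=[0,1]$, $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and $\nu_x$ uniform. As in Gu's Example 2.3, but with every term penalized, impose $\sum_yg(x,y)=0$ and set

$$J(g)=\sum_y\|g(\cdot,y)\|_W^2,\qquad\|u\|_W^2=\Big(\int u\Big)^2+\Big(\int\dot u\Big)^2+\int\ddot u^2 .$$

The kernel of $\|\cdot\|_W$ is at most $3/2$, so (2.1) holds with $\kappa^2=3$ for every $K$.

**Corollary 4.2.** (i) *Let $f_0=f_{g_0}$ with $g_0\in\mathcal H$, and put $\pi_y=P(Y=y)$. For any design and any $\lambda$ satisfying (2.4),*

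$$E\,\mathrm{SKL}(\hat g,g_0)\le C\Big\{\lambda J(g_0)+\frac1{n\lambda^{1/4}}\sum_y\pi_y^{1/4}\Big\}.$$

(ii) *Let $X$ be uniform and $CK^2/n\le B^2\le cK^{3/4}n^{1/4}$. The minimax Kullback-Leibler risk over $J(g_0)\le B^2$ is $B^{2/5}K^{3/5}n^{-4/5}$, up to absolute constants. This order is attained by $\hat g$ with $\lambda=\{K^{3/4}/(nB^2)\}^{4/5}$.*

**Proof.** (i) Consider a measure of mass $\pi$ on $[0,1]$. Equally spaced points and quantiles give at most $2j$ knots, such that the open intervals between them have length at most $1/j$ and mass at most $\pi/j$. If $u$ and $\dot u$ vanish at the knots, the integral of $u^2$ under this measure is at most $\pi j^{-4}\int\ddot u^2$. By the min-max principle, the $j$th eigenvalue of this quadratic form with respect to $\|\cdot\|_W^2$ is at most $C\pi j^{-4}$.

Since $V(g)\le\sum_y\int g^2(x,y)P(dx,y)$, it follows that $D_1\le C\lambda^{-1/4}\sum_y\pi_y^{1/4}$. Apply Theorem 2.4.

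(ii) The range of $B$ ensures (2.4) and makes $K\lambda$ smaller than any prescribed absolute constant. The upper bound follows from (i) and $\sum\pi_y^{1/4}\le K^{3/4}$.

At $g_0=0$, the operator $V$ consists of $K-1$ copies of an operator whose $j$th eigenvalue is at least $cj^{-4}/K$. To see this, use $j$ disjoint bumps of width $1/j$. So at least $cK^{3/4}\lambda^{-1/4}=cn\lambda B^2$ eigenvalues exceed $\lambda$, and $n\lambda B^2\ge K$. Theorem A.1, with an integer $k\le n\lambda B^2$ of this order, gives the lower bound $c\lambda B^2$. ∎

No lower bound on the category probabilities is used. In part (ii), their ratios can be as large as $e^{cB}$, with $B$ a power of $n$.

## 5. Discussion

When the links of a graphical chain model are fitted separately by (1.1), their Kullback-Leibler losses add. If each link satisfies (2.1) and (2.4), formula (1.2) therefore holds for the whole chain, with penalties and degrees of freedom summed and with the largest of the $\epsilon$'s. The relative error does not grow with the number of links.

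The results concern expectations at nonrandom smoothing parameters. We do not prove tail bounds, or the optimality of a data-driven choice. Completely unpenalized terms must be excluded from a uniform statement, as Example 2.1 shows.

The use of the exact minimizer also matters. Gu (1995) computes a minimizer within the span of the $R_{T_i}$, and this version does not satisfy our bounds uniformly. Take no covariate, $\mathcal Y=\{0,1\}$, $g(y)=\theta y$, $J(g)=\theta^2$ and $\theta_0=-2\log n$. With probability at least $1-1/n$ the span is $\{0\}$, and the loss is then close to $\log2$. For the exact minimizer with $\lambda=1/(\epsilon_0n)$, Theorem 2.4 gives risk $O(n^{-1}\log^2n)$. A basis for sharply concentrated conditional distributions may thus need to represent responses that were never observed. For finite $\mathcal Y$, the exact minimizer lies in the span of $R_{(X_i,y)}$, $i\le n$, $y\in\mathcal Y$.

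## Appendix: A Minimax Lower Bound

Each eigenvalue of $V$ above $\lambda$ costs every estimate a multiple of $1/n$. The argument is Assouad's (see Tsybakov (2009)). Averaging over the hypercube takes the place of the usual uniform bound on the perturbations.

**Theorem A.1.** *Assume (2.1) and $\kappa^2\le n\lambda$. Fix the design and $g_*\in\mathcal H$. Suppose that the operator $V$ for $f_0=f_{g_*}$ has at least $k$ eigenvalues $\mu_j\ge\lambda$. Then, for every estimate $\hat f$ of the conditional distribution,*

$$\sup_{J(g-g_*)\le k/(n\lambda)}E_g\,\mathrm{KL}\{f_g(\cdot|X),\hat f(\cdot|X)\}\ge ck/n,$$

*where $X$ is independent of the sample.*

**Proof.** Let $q_*=f_{g_*}(\cdot|x)$, and let $P_*$ be the corresponding joint law. Let $\xi_1,\dots,\xi_k$ be orthonormal eigenvectors with eigenvalues $\mu_j\ge\lambda$. The functions $\phi_j=\mu_j^{-1/2}\langle\xi_j,R-\bar R_{q_*}\rangle$ are centered and orthonormal in $L^2(P_*)$, and $\sum\phi_j^2\le\kappa^2/\lambda\le n$.

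For $\sigma$ uniform on $\{-1,1\}^k$ and $0<a\le1$, put

$$g_\sigma=g_*+\frac a{\sqrt n}\sum_j\sigma_j\mu_j^{-1/2}\xi_j,\qquad w=\frac a{\sqrt n}\sum_j\sigma_j\phi_j .$$

Then $J(g_\sigma-g_*)\le k/(n\lambda)$. The density of $f_{g_\sigma}(\cdot|x)$ with respect to $q_*$ is $r_\sigma=e^w/z$, where $z=\int e^wdq_*\ge1$. At each point, $w$ is a Rademacher sum with variance $v=a^2\sum\phi_j^2/n\le a^2$. Hence $E_\sigma e^w\le e^{1/2}$ and $E_\sigma w^4e^{2|w|}\le Cv^2\le Ca^2v$.

Now $(e^{w/2}-1-w/2)^2\le w^4e^{2|w|}$, and

$$\int(e^{w/2}-\sqrt{r_\sigma})^2dq_*=(\sqrt z-1)^2\le\Big\{\int(e^w-1-w)\,dq_*\Big\}^2\le\int w^4e^{2|w|}dq_* .$$

Since $\int v\,dP_*=a^2k/n$, we obtain

$$E_\sigma\|\sqrt{r_\sigma}-1-w/2\|^2_{L^2(P_*)}\le Ca^4k/n.\tag{A.1}$$

Changing the sign of $\sigma_j$ changes $g_\sigma$ by a function whose oscillation in $y$ is at most 2. By Lemma 3.1, the divergence between the two laws of the sample, averaged over $\sigma$, is at most $Ca^2E_\sigma\int\phi_j^2e^wdP_*\le Ca^2$. For small $a$, Pinsker's inequality shows that any guess of $\sigma_j$ is wrong with probability at least $1/4$.

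Let $\hat r$ be the density of the absolutely continuous part of $\hat f$ with respect to $q_*$, and put $\hat\sigma_j=(2\sqrt n/a)\int\sqrt{\hat r}\,\phi_j\,dP_*$. By Bessel's inequality,

$$E\|\sqrt{\hat r}-1-w/2\|^2_{L^2(P_*)}\ge\frac{a^2}{4n}\sum_jE(\hat\sigma_j-\sigma_j)^2\ge\frac{a^2k}{16n}.$$

With (A.1), this gives

$$\big(E\|\sqrt{\hat r}-\sqrt{r_\sigma}\|^2_{L^2(P_*)}\big)^{1/2}\ge(a/4-Ca^2)\sqrt{k/n}.$$

Choose $a$ to be a small absolute constant and use $h^2\le\mathrm{KL}$. ∎

## References

Bach, F. (2010). Self-concordant analysis for logistic regression. Electron. J. Statist. **4**, 384–414.

Bilodeau, B., Foster, D. J. and Roy, D. M. (2023). Minimax rates for conditional density estimation via empirical entropy. Ann. Statist. **51**, 762–790.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. J. Mach. Learn. Res. **2**, 499–526.

Cox, D. D. and O'Sullivan, F. (1990). Asymptotic analysis of penalized likelihood and related estimators. Ann. Statist. **18**, 1676–1695.

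Efromovich, S. (2007). Conditional density estimation in a regression setting. Ann. Statist. **35**, 2504–2535.

Gu, C. (1995). Smoothing spline density estimation: Conditional distribution. Statist. Sinica **5**, 709–726.

Gu, C. and Qiu, C. (1993). Smoothing spline density estimation: Theory. Ann. Statist. **21**, 217–234.

Marteau-Ferey, U., Ostrovskii, D., Bach, F. and Rudi, A. (2019). Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance. Proc. 32nd Conference on Learning Theory. arXiv:1902.03046.

Mourtada, J. and Gaïffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. J. Mach. Learn. Res. **23**(31), 1–49.

Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. C. R. Math. **360**, 1055–1063.

Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. Ann. Statist. **10**, 795–810.

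Stone, M. (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. J. Roy. Statist. Soc. Ser. B **39**, 44–47.

Tsybakov, A. B. (2009). Introduction to Nonparametric Estimation. Springer, New York.
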